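# A filter method for nonlinear optimization with unbounded Hessian approximations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study a modification of the restoration-free filter linesearch method of Gould, Loh and Robinson, without assuming that its Hessian approximations are bounded or uniformly positive definite. The iterates are assumed to be bounded, and a point is called stationary if it is a KKT point or an infeasible stationary point. Let $\Gamma_k$ measure the conditioning of the $k$th model, and let the concave function $\omega(v)$ be the objective margin of a filter entry with constraint violation $v$.

Suppose first that the weighting parameter stays bounded. If the derivatives are locally Lipschitz, then $\Gamma_k=O(k)$ guarantees a stationary limit point for every margin. The weaker condition $\sum_k 1/\Gamma_k=\infty$ guarantees one if and only if $\int_0^1 dv/\omega(v)<\infty$. The customary margin $\omega(v)=v$ violates this condition, and it can fail on a regular convex problem with growth $O(k\log k)$. If $\Gamma_k$ is bounded, then every limit point is stationary, even for merely continuously differentiable data.

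If the weighting parameter is unbounded, no growth condition is needed. Every limit point of the iterates at which the parameter increases is then either an infeasible stationary point or a feasible approximate KKT point at which the local error bound fails. We also show that the convergence theorem in the original report is false as stated, so some modification is necessary.

## 1 Introduction

Our subject is the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)\ge 0, \tag{1.1}$$

in which $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are continuously differentiable, with gradient $g$ and Jacobian $J$. The pair $(x,y)$ is a KKT pair, and $x$ a KKT point, if

$$g(x)-J(x)^Ty=0\quad\text{and}\quad \min[c(x),y]=0. \tag{1.2}$$

Filter methods, introduced by Fletcher and Leyffer [11], accept a point that improves either the objective or the constraint violation relative to each of a list of earlier points. Gould, Loh and Robinson [14] replaced the restoration phase of these methods by a penalty mode. Their main result [14, Theorem 4.1] assumes twice continuously differentiable data, bounded iterates, uniformly positive definite and bounded matrices $B_k$, and bounded matrices $H_k$. It asserts that *some* limit point is a KKT point or an infeasible stationary point or, if the weighting parameter diverges, a feasible point at which the Mangasarian–Fromovitz constraint qualification (MFCQ) fails.

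Bounded Hessian approximations are also assumed in the other filter SQP analyses that we know, such as [10, 12, 15, 22]. Quasi-Newton updates do not guarantee this. Safeguarded updates typically give only $\|B_k\|=O(k)$.

Much more is known for monotone methods. Powell [19] and Toint [21] proved trust-region convergence under linear growth and under the sharp condition $\sum_k 1/(1+\max_{j\le k}\|B_j\|)=\infty$. Yuan [23] treated composite nonsmooth functions, and Diouane, Habiboullah and Orban [9] gave complexity bounds. For linesearch methods the corresponding tool is Zoutendijk's theorem [18, Chapter 3]. These arguments sum the decreases of a single function, and a filter method has no such function.

We make three contributions.

First, we prove a Zoutendijk-type theorem for a filter method. It shows that linear growth is harmless. If the filter margin satisfies an integral condition of Osgood type, it also shows that the divergent series condition of the monotone theory suffices.

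Second, we prove that the integral condition is necessary for the latter result. The usual margin therefore tolerates strictly less growth than a monotone method does. To our knowledge, neither result has a counterpart in the filter literature.

Third, under the assumptions of [14] we obtain stronger conclusions. With a bounded weighting parameter, *every* limit point is stationary. Results of this kind were obtained for enlarged or slanting filters by Gonzaga, Karas and Vanti [13] and Karas, Oening and Ribeiro [17]. Ours needs neither a constraint qualification nor Lipschitz derivatives. With an unbounded parameter, the MFCQ is replaced by the local error bound, as was recently done for augmented Lagrangian methods by Andreani, Haeser, Prado and Secchin [2]; see also [16].

These results concern a modified algorithm, since Example 2.1 refutes [14, Theorem 4.1] as stated. All our references to [14] are to the May 2013 report, which we have not compared with the journal version. The modified method still needs one linear program and one strictly convex quadratic program per iteration, and it has no restoration phase.

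Section 2 presents the method and Section 3 shows that it is well-posed. Section 4 proves the main theorem, Section 5 establishes its sharpness, and Section 6 concludes.

## 2 A filter sequential quadratic programming method

We follow the design of [14] and point out each change. Write $[u]^-=\max(-u,0)$ and $[u]^+=\max(u,0)$ componentwise, let $e$ be the vector of ones, and let $\|\cdot\|$ be the Euclidean norm. Set

$$v(x):=\|[c(x)]^-\|_1,\qquad \phi(x;\sigma):=f(x)+\sigma v(x),\qquad \ell^v(s;x):=\|[c(x)+J(x)s]^-\|_1 .$$

A subscript $k$ denotes evaluation at $x_k$. Given a weighting parameter $\sigma_k>0$ and a symmetric $B_k\succ0$, the predicted reductions are

$$\Delta^f_k(s):=-g_k^Ts,\qquad \Delta^v_k(s):=v_k-\ell^v(s;x_k),$$

$$\Delta^\phi_k(s):=\Delta^f_k(s)+\sigma_k\Delta^v_k(s),\qquad \Delta^q_k(s):=\Delta^\phi_k(s)-\tfrac12s^TB_ks .$$

Each is concave and vanishes at $s=0$.

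### 2.1 The steering step

Choose $\delta_k\in[\delta_{\min},\delta_{\max}]\subset(0,\infty)$. The steering step $s_k^s$ maximizes $\Delta_k^v(s)$ subject to $\|s\|_\infty\le\delta_k$. We write $\chi_k:=\Delta_k^v(s_k^s)\in[0,v_k]$.

A point $x$ is an *infeasible stationary point* if $v(x)>0$ and $s=0$ minimizes $\ell^v(\cdot\,;x)$. We call $x$ *stationary* if it is such a point or a KKT point. Continuity and convexity give the following fact:

$$\text{if } x_k\to x_* \text{ and } \chi_k\to0 \text{ along a subsequence, and } v(x_*)>0,\ \text{then } x_* \text{ is infeasible stationary.} \tag{2.1}$$

### 2.2 The predictor step

In [14], the linearized constraints are imposed exactly whenever the steering step satisfies them. This can prevent convergence.

**Example 2.1** Apply [14, Algorithm 1] to

$$\text{minimize }\ \tfrac12(x+1)^2\quad\text{subject to}\quad x^2\ge0,$$

with $x_0=1$ and $B_k=H_k=1$. At $x_k>0$ we have $v_k=0$, so [14, (2.11a)] gives the step $-x_k/2$, and the accelerator correction is zero. The filter is empty and the quadratic model of $f$ is exact, so the full step is accepted as an o-iterate. Neither test for increasing the weighting parameter is triggered.

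Hence $\sigma_k$ is constant and $x_k=2^{-k}\to0$. The limit is feasible, but it is not a KKT point, since $g(0)=1$ and $J(0)=0$. Assumptions 4.1–4.4 of [14] hold, yet none of the alternatives of [14, Theorem 4.1] does. The gap is in Theorems 4.14 and 4.17 of [14], which infer optimality from a vanishing model decrease even when the step does not minimize the penalty model. □

We therefore always take $s_k^p$ to be the unique maximizer of $\Delta_k^q$, and we set $\pi_k:=\Delta^q_k(s_k^p)$. This step is characterized by the existence of a multiplier $y_k$ with

$$g_k+B_ks_k^p=J_k^Ty_k,\qquad 0\le y_k\le\sigma_ke,\qquad y_k^T(c_k+J_ks_k^p)=-\sigma_k\ell^v(s_k^p;x_k). \tag{2.2}$$

A large $B_k$ makes $\pi_k$ small at any point. We thus measure optimality by

$$E_k:=\tfrac12\|g_k-J_k^Ty_k\|^2+G_k,\qquad G_k:=y_k^T[c_k]^++(\sigma_ke-y_k)^T[c_k]^-\ \ge 0 .$$

**Lemma 2.2** *We have*

$$\pi_k=\tfrac12(s_k^p)^TB_ks_k^p+G_k,\qquad E_k=\tfrac12\|B_ks_k^p\|^2+G_k, \tag{2.3}$$

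*and*

$$\Delta_k^\phi(s)-\tfrac12\|s\|^2\le E_k\quad\text{for all } s\in\mathbb R^n. \tag{2.4}$$

**Proof.** Note that $G_k=\sigma_kv_k+y_k^Tc_k$. The bounds on $y_k$ give $\sigma_k\ell^v(s;x_k)\ge-y_k^T(c_k+J_ks)$, and so

$$\Delta_k^\phi(s)\le G_k-(g_k-J_k^Ty_k)^Ts .$$

This implies (2.4). By (2.2), equality holds at $s=s_k^p$ and $g_k-J_k^Ty_k=-B_ks_k^p$, which gives (2.3). □

### 2.3 Updating the weighting parameter

We double $\sigma_k$, and take no step, when

$$E_k<\min\{\eta_\sigma\sigma_k\chi_k,\ \kappa_\sigma/\sigma_k\}. \tag{2.5}$$

Such a $k$ is a *σ-iterate*. The first bound in (2.5) is a steering test in the spirit of [4, 6]. The second restricts increases to nearly critical points of $\phi$.

### 2.4 The search direction, accelerator step and Cauchy steps

The search direction is any $s_k$ satisfying

$$\Delta_k^q(s_k)\ge\eta_\phi\pi_k . \tag{2.6}$$

One may use the convex combination of $s_k^s$ and $s_k^p$ from [14] when it passes this test, and $s_k^p$ otherwise. We write $D_k:=\Delta_k^\phi(s_k)$.

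The accelerator step $s_k^a$ is an arbitrary second trial step, for instance the one in [14].

Given a symmetric matrix $H_k$, the Cauchy steps of [14] enter through the quantities

$$\rho_k^\bullet:=\min\Big\{\Delta_k^\bullet(s_k),\ \max_{0\le\alpha\le1}\big[\Delta_k^\bullet(\alpha s_k)-\tfrac12\alpha^2s_k^TH_ks_k\big]\Big\},\qquad \bullet\in\{f,\phi\}.$$

### 2.5 The filter

**Definition 2.3** A *margin* is a continuous, concave, strictly increasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. For $0<u\le 1$, let

$$\Omega(u):=\int_u^1\frac{dv}{\omega(v)} .$$

We call $\omega$ an *Osgood margin* if $\Omega$ is bounded.

Up to constant factors, [10, 14, 22] use $\omega(v)=v$. For this margin $\Omega(u)=\log(1/u)$, so it is not Osgood. The margins $v^\theta$ with $0<\theta<1$ are Osgood, as is any margin equal to $v\log^2(1/v)$ near zero. Concavity gives $\Omega(u)=O(\log(1/u))$ for every margin.

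The filter $\mathcal F_k$ is a finite set of *corners* $(\bar v,\bar f)$. A point $x$ is *acceptable* to a set of corners if each corner satisfies $v(x)\le\bar v$ or $f(x)\le\bar f$. We use the corners

$$C_k^v(\alpha):=\big(\max\{v_k-\alpha\eta_v\Delta_k^v(s_k),\,\beta v_k\},\ f_k-\gamma\omega(v_k)\big),\qquad C_k^b:=\big(\beta v_k,\ f_k-\gamma\omega(v_k)\big).$$

The first is the adaptive corner of [14], with $\Delta_k^v(s_k)$ in place of $\chi_k$. The second is the classical corner.

### 2.6 The algorithm

We use three kinds of pairs $(\alpha,s)$.

- A **p-pair** satisfies $\phi(x_k+\alpha s;\sigma_k)\le\phi(x_k;\sigma_k)-\gamma_\phi\alpha\rho_k^\phi$.
- An **o-pair** has $\Delta_k^f(s_k)\ge\gamma_v\Delta_k^v(s_k)$, has $x_k+\alpha s$ acceptable to $\mathcal F_k$, and satisfies $f(x_k+\alpha s)\le f_k-\gamma_f\alpha\rho_k^f$.
- A **v-pair** has $\Delta_k^f(s_k)<\gamma_v\Delta_k^v(s_k)$, has $x_k+\alpha s$ acceptable to $\mathcal F_k\cup\{C_k^v(\alpha)\}$, and satisfies

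$$f(x_k+\alpha s)\le f_k+\kappa_f\sigma_k\alpha\Delta_k^v(s_k). \tag{2.7}$$

Condition (2.7) is not in [14]. It is related to the flexible penalty function of Curtis and Nocedal [8], and $\kappa_f$ may be as large as desired. Also unlike [14], the b-iterates below need not decrease $v$.

**Algorithm 1**

Choose $x_0$, $\sigma_0>0$, a margin $\omega$, constants $\eta_v,\eta_\sigma,\eta_\phi,\beta,\gamma,\gamma_v,\gamma_f,\gamma_\phi,\xi\in(0,1)$, $\kappa_\sigma>0$ and $\kappa_f\ge1$. Start in filter mode with $\mathcal F_0=\emptyset$. The filter, mode and weighting parameter change only where stated. For $k=0,1,2,\dots$:

1. Compute $\chi_k$. If $\chi_k=0<v_k$, stop with an infeasible stationary point.
2. Choose $B_k\succ0$ and compute $s_k^p$, $y_k$ and $E_k$. If $v_k=E_k=0$, stop with a KKT point.
3. If (2.5) holds, set $\sigma_{k+1}=2\sigma_k$ and $x_{k+1}=x_k$, and begin the next iteration.
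4. Choose $H_k$, $s_k^a$, and $s_k$ satisfying (2.6).
5. For $\alpha=1,\xi,\xi^2,\dots$, do the following until a pair is accepted.
   - *Penalty mode.* Accept $(\alpha,s)$ with $s\in\{s_k^a,s_k\}$ if it is a p-pair (a p-iterate). If the accepted point is acceptable to $\mathcal F_k$, return to filter mode.
   - *Filter mode.* Accept $(\alpha,s)$ with $s\in\{s_k^a,s_k\}$ if it is an o-pair (an o-iterate) or a v-pair (a v-iterate). In the latter case, add $C_k^v(\alpha)$ to the filter. If there is no such pair but $(\alpha,s_k)$ is a p-pair, accept it (a b-iterate), enter penalty mode, and add $C_k^b$ to the filter if $v_k>0$.
6. With $(\alpha_k,\hat s_k)$ the accepted pair, set $x_{k+1}=x_k+\alpha_k\hat s_k$.

By construction, $x_k$ is acceptable to $\mathcal F_k$ whenever iteration $k$ starts in filter mode.

## 3 Well-posedness

Consider an iteration that reaches step 4. If $\chi_k>0$, then $E_k>0$ because (2.5) fails. If $\chi_k=0$, then $v_k=0$ by step 1, and $E_k>0$ by step 2. In both cases (2.3) gives $\pi_k>0$, so $s_k^p\neq0$, and $s_k\ne0$ by (2.6). We may therefore define

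$$a_k:=\frac{s_k^TB_ks_k}{\|s_k\|^2},\qquad b_k:=\frac{\|B_ks_k^p\|^2}{(s_k^p)^TB_ks_k^p},\qquad \mu_k:=\max\Big\{1,\frac{s_k^TH_ks_k}{s_k^TB_ks_k}\Big\},$$

and

$$\Gamma_k:=\max\{1,1/a_k\}\,\max\{1,b_k\}\,\mu_k .$$

Note that

$$\Gamma_k\le\max\{1,\|B_k^{-1}\|\}\,\max\{1,\|B_k\|\}\,\max\{1,\|B_k^{-1}\|\|H_k\|\},$$

and that the last factor may be omitted if $H_k\preceq B_k$. Thus $\Gamma_k$ is bounded under the assumptions of [14]. Moreover, $\Gamma_k=O(\|B_k\|)$ if the $B_k$ are uniformly positive definite and the $H_k$ are bounded or equal to $B_k$.

**Lemma 3.1** *At every iteration that reaches step 4,*

$$D_k\ge\tfrac12s_k^TB_ks_k,\qquad D_k\ge\frac{\eta_\phi E_k}{\max\{1,b_k\}},\qquad \frac{D_k}{4\mu_k}\le\rho_k^\phi\le D_k. \tag{3.1}$$

*If $\Delta_k^f(s_k)\ge\gamma_v\Delta_k^v(s_k)$, then $\rho_k^f\ge\theta_k^2D_k/(4\mu_k)$, where $\theta_k:=\gamma_v/(\gamma_v+\sigma_k)$.*

**Proof.** By (2.6), $D_k\ge\eta_\phi\pi_k+\frac12s_k^TB_ks_k$. By (2.3), $E_k\le\max\{1,b_k\}\pi_k$. This proves the first two bounds, and it follows that $\frac12s_k^TH_ks_k\le\mu_kD_k$.

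By concavity, the bracket in the definition of $\rho_k^\phi$ is at least $(\alpha-\mu_k\alpha^2)D_k$. Take $\alpha=1/(2\mu_k)$.

Under the final hypothesis, $\Delta_k^f(s_k)\ge\theta_kD_k$. The bracket in $\rho_k^f$ is then at least $(\theta_k\alpha-\mu_k\alpha^2)D_k$. Take $\alpha=\theta_k/(2\mu_k)$. □

**Theorem 3.2** *Algorithm 1 is well-posed.*

**Proof.** Both subproblems have solutions, and $s_k^p$ satisfies (2.6). Let

$$R_k(\alpha):=|f(x_k+\alpha s_k)-f_k-\alpha g_k^Ts_k|+\sigma_k\|c(x_k+\alpha s_k)-c_k-\alpha J_ks_k\|_1 .$$

Concavity of $\Delta_k^\phi$ gives $\phi(x_k+\alpha s_k;\sigma_k)\le\phi(x_k;\sigma_k)-\alpha D_k+R_k(\alpha)$ for $\alpha\in(0,1]$. Hence $(\alpha,s_k)$ is a p-pair whenever

$$R_k(\alpha)\le(1-\gamma_\phi)\alpha D_k . \tag{3.2}$$

This holds for all small $\alpha$, since $R_k(\alpha)=o(\alpha)$ and $D_k>0$. In either mode, step 5 ends no later than the first trial value that satisfies (3.2). □

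## 4 Global convergence

We make one standing assumption, and a second that is used only where stated.

**Assumption 4.1** *The sequence $\{x_k\}$ is bounded.*

**Assumption 4.2** *The derivatives $g$ and $J$ are locally Lipschitz continuous.*

Let $\mathcal C$ be the feasible set. The *local error bound* holds at $x_*\in\mathcal C$ if $\operatorname{dist}(x,\mathcal C)\le\kappa v(x)$ for some $\kappa$ and all $x$ near $x_*$. It is implied by the MFCQ [20], and is strictly weaker. A feasible $x_*$ is an *approximate KKT point* [1] if both residuals in (1.2) tend to zero along some sequence of pairs with $x\to x_*$ and $y\ge0$. Such a point is a KKT point under the cone-continuity property [3], which is also weaker than the MFCQ.

We state the main result before its supporting lemmas.

**Theorem 4.1** *Under Assumption 4.1, exactly one of the following occurs.*

**(i)** *Algorithm 1 stops at a stationary point.*

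**(ii)** *The run is infinite and $\sigma_k=\bar\sigma$ for all $k\ge k'$, for some $k'$. In this case:*

- **(a)** *Every limit point of every subsequence on which $\Gamma_k$ is bounded is stationary.*
- **(b)** *Under Assumption 4.2, as $K\to\infty$,*

$$\sum_{k=k'}^K\frac{E_k}{\Gamma_k}=\begin{cases}O(1)&\text{if }\omega\text{ is an Osgood margin},\\ o\big(\Omega(1/K)\big)&\text{otherwise.}\end{cases} \tag{4.1}$$

- **(c)** *Under Assumption 4.2, some limit point is stationary if $\Gamma_k=O(k)$, or if $\omega$ is an Osgood margin and $\sum_{k\ge k'}1/\Gamma_k=\infty$.*

**(iii)** *The run is infinite and $\sigma_k\to\infty$. Then every limit point of the subsequence of σ-iterates is either an infeasible stationary point, or a feasible approximate KKT point at which the local error bound fails.*

**Proof.** The three cases are exclusive and exhaustive because $\sigma_k$ changes only by doubling. Parts (ii) and (iii) are Theorems 4.6 and 4.8. □

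In particular, case (iii) cannot occur if no limit point is infeasible stationary and the error bound holds at every feasible limit point.

### 4.1 Convergence analysis under bounded weighting parameter

Throughout this subsection, Assumption 4.1 holds, the run is infinite, and $\sigma_k=\bar\sigma$ for $k\ge k'$. We consider only $k\ge k'$, so there are no σ-iterates. We measure the progress of iteration $k$ by

$$z_k:=\alpha_kD_k/\mu_k>0 .$$

**Lemma 4.2**

1. *For any $\Gamma,\epsilon>0$, the values $z_k$ are bounded away from zero on the set $\{k:\Gamma_k\le\Gamma,\ E_k\ge\epsilon\}$.*
2. *Under Assumption 4.2, there is a constant $C_1$ such that $E_k/\Gamma_k\le C_1z_k$ for all $k$.*

**Proof.** If (3.2) holds on $(0,\bar\alpha]$ with $\bar\alpha\le1$, then $\alpha_k\ge\xi\bar\alpha$. Also, $\frac12a_k\|s_k\|^2\le D_k\le\|g_k\|\|s_k\|+\bar\sigma v_k$. Hence there is a constant $C_0>0$ with

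$$\|s_k\|\le\max\{1,C_0/a_k\}.$$

On the set in part 1, the steps are therefore bounded, $\mu_k\le\Gamma$, and $D_k\ge\eta_\phi\epsilon/\Gamma$ by (3.1). Since $g$ and $J$ are uniformly continuous on compact sets, $R_k(\alpha)/\alpha\to0$ as $\alpha\downarrow0$, uniformly on this set. Thus $\alpha_k$ is bounded away from zero there, and so is $z_k$.

For part 2, let $\alpha\le\min\{1,a_k/C_0\}$, so that $\alpha\|s_k\|\le1$. There is then a constant $L>0$, independent of $k$, with

$$R_k(\alpha)\le L\alpha^2\|s_k\|^2\le2L\alpha^2D_k/a_k .$$

So (3.2) holds for all $\alpha\le\min\{1,\ a_k/C_0,\ (1-\gamma_\phi)a_k/(2L)\}$. Hence $\alpha_k$ is at least a fixed multiple of $\min\{1,a_k\}$. Now use the second bound in (3.1). □

Our next aim is to prove that

$$z_k\to0, \tag{4.2}$$

and that for each $\epsilon>0$ there is a constant $C_\epsilon$ with

$$\sum_{k=k'}^Kz_k\le C_\epsilon+\epsilon\,\Omega(1/K)\quad\text{for all }K\ge\max\{k',1\}. \tag{4.3}$$

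By (3.1), each p-iterate and b-iterate reduces $\phi(\cdot\,;\bar\sigma)$ by at least $\gamma_\phi z_k/4$. If only finitely many iterations start in filter mode, then $\sum z_k<\infty$, and both claims hold.

In the next three lemmas we may therefore assume that infinitely many iterations $k_0<k_1<\cdots$ start in filter mode. We call $\{k_j,\dots,k_{j+1}-1\}$ *block $j$*, and we write $(V_j,F_j):=(v_{k_j},f_{k_j})$. A block consists of one o-iterate, or one v-iterate, or a b-iterate followed by p-iterates.

**Lemma 4.3** *There are a constant $C_2$ and weights $w_j>0$ such that the sum of $z_k$ over block $j$ is at most $C_2w_j$, and each block has one of two types.*

- *A **descending** block satisfies $F_{j+1}=F_j-w_j$.*
- *A **marking** block satisfies $w_j\le V_j$, $F_{j+1}\le F_j+C_2w_j$, and*

$$V_l\le V_j-w_j\quad\text{or}\quad F_l\le F_j-\gamma\omega(V_j)\qquad\text{for every } l>j. \tag{4.4}$$

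**Proof.** An o-iterate $k$ reduces $f$ by at least $\gamma_f\theta_k^2z_k/4$, by Lemma 3.1, and $\theta_k$ is constant. Its block is descending.

At a v-iterate $k$ we have $0<D_k<(\bar\sigma+\gamma_v)\Delta_k^v(s_k)$ and $\Delta_k^v(s_k)\le v_k$. Set

$$w_j:=\min\{\alpha_k\eta_v\Delta_k^v(s_k),\,(1-\beta)v_k\}\ \ge\ \min\{\eta_v,1-\beta\}\,\alpha_k\Delta_k^v(s_k).$$

Then $z_k$ is at most a fixed multiple of $w_j$. By (2.7), so is $F_{j+1}-F_j$. The corner added to the filter is $(V_j-w_j,\ F_j-\gamma\omega(V_j))$. Every later block starts at a point acceptable to this corner, which is (4.4). So the block is marking.

Finally, suppose that the block starts with a b-iterate, and let $P_j$ be the total reduction in $\phi(\cdot\,;\bar\sigma)$ over the block. Then $P_j$ is at least $\gamma_\phi/4$ times the sum of $z_k$ over the block, and

$$F_{j+1}\le F_j+\bar\sigma V_j-P_j .$$

If $P_j\ge2\bar\sigma V_j$, the block is descending with $w_j\ge P_j/2$. Otherwise $V_j>0$, so $C^b_{k_j}$ was added to the filter, and (4.4) holds with $w_j:=(1-\beta)V_j$. Both $P_j$ and $F_{j+1}-F_j$ are then at most $2\bar\sigma w_j/(1-\beta)$, so the block is marking. □

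Let $\mathcal M$ be the set of marking blocks. For $j\in\mathcal M$, define

$$Q_j:=\big(V_j-\tfrac12w_j,\ V_j\big]\times\big(F_j-\gamma\omega(V_j),\ F_j\big].$$

By (4.4), these rectangles are pairwise disjoint. They also lie in a bounded set. Since $\omega$ is concave and $\{V_j\}$ is bounded, $\omega(V_j)/V_j$ is bounded away from zero. Adding areas gives

$$\sum_{j\in\mathcal M}w_jV_j<\infty. \tag{4.5}$$

Counting disjoint regions in this way is standard in filter theory; see [7, Section 15.5]. The next two lemmas extract more from it.

**Lemma 4.4** *The sequence $\{F_j\}$ converges, and (4.2) holds.*

**Proof.** Let $i<l$ with $F_i<F_l$. Let $j_1<\dots<j_r$ be the indices $j\in[i,l)$ such that $F_j<F_p$ for all $p\in(j,l]$, and put $j_{r+1}:=l$.

For any $p\in[i,l]$, the last minimizer of $F$ over $[p,l]$ is the smallest $j_t$ with $j_t\ge p$. Taking $p=i$ and $p=j_t+1$ gives

$$F_{j_1}\le F_i\qquad\text{and}\qquad F_{j_t}<F_{j_{t+1}}\le F_{j_t+1}\quad(1\le t\le r).$$

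Each of $j_1,\dots,j_r$ is therefore marking, and

$$F_l-F_i\le C_2W,\qquad\text{where } W:=\sum_{t=1}^rw_{j_t}.$$

Since $F_{j_{t+1}}>F_{j_t}$, condition (4.4) forces $V_{j_{t+1}}\le V_{j_t}-w_{j_t}$. Hence $V_{j_t}\ge\sum_{u=t}^rw_{j_u}$, and so $\sum_{t=1}^rw_{j_t}V_{j_t}\ge W^2/2$. We conclude that, for all $l>i$,

$$F_l-F_i\le C_2\Big(2\sum_{j\in\mathcal M,\ j\ge i}w_jV_j\Big)^{1/2}.$$

By (4.5), the right-hand side tends to zero as $i\to\infty$. Thus $\limsup F_j\le\liminf F_j$, and the bounded sequence $\{F_j\}$ converges.

It follows that $w_j\to0$ along descending blocks. Along marking blocks, $w_j^2\le w_jV_j\to0$. Lemma 4.3 now gives (4.2). □

**Lemma 4.5** *The estimate (4.3) holds.*

**Proof.** Let $F_*:=\lim F_j$ and fix $\epsilon>0$. Choose $j_\epsilon$ with $|F_j-F_*|\le\epsilon$ for $j\ge j_\epsilon$. Choose $v_\epsilon\in(0,1]$ with $\gamma\omega(v_\epsilon)\le\epsilon$.

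For $K\ge\max\{k_0,1\}$, the iterations $k_0,\dots,K$ lie in blocks $0,\dots,K$. We split the marking blocks among these into three groups.

*Blocks with $j<j_\epsilon$ or $V_j>v_\epsilon$.* By (4.5), their total weight is bounded independently of $K$.

*Blocks with $w_j<2/K$.* Their total weight is at most $2(K+1)/K\le4$.

*The remaining blocks.* Here $V_j-w_j/2\ge w_j/2\ge1/K$, so

$$Q_j\subset[1/K,1]\times[F_*-2\epsilon,\ F_*+\epsilon].$$

Since $\omega$ is increasing,

$$\iint_{Q_j}\frac{dv\,df}{\omega(v)}\ \ge\ \frac{w_j}{2}\cdot\frac{\gamma\omega(V_j)}{\omega(V_j)}=\frac{\gamma w_j}{2}.$$

The rectangles are disjoint, so this group has total weight at most $(6\epsilon/\gamma)\,\Omega(1/K)$.

Next, telescoping $F_{j+1}-F_j$ shows that the descending blocks have total weight at most $F_0-F_{K+1}$ plus $C_2$ times the total marking weight. Lemma 4.3 now gives (4.3), with $\epsilon$ multiplied by a constant that does not depend on $\epsilon$. The finitely many iterations before $k_0$ affect only $C_\epsilon$. Since $\epsilon$ is arbitrary, the proof is complete. □

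**Theorem 4.6** *Statements (a), (b) and (c) of Theorem 4.1(ii) hold.*

**Proof.** Suppose that $x_k\to x_*$ and $E_k\to0$ along a subsequence. We first show that $x_*$ is stationary. Since (2.5) fails, $\chi_k\to0$ along this subsequence. If $v(x_*)>0$, then (2.1) applies. If $v(x_*)=0$, let $y_*$ be a limit point of the corresponding multipliers $y_k\in[0,\bar\sigma]^m$. Then $g(x_*)=J(x_*)^Ty_*$ and $y_*^Tc(x_*)=0$, so $x_*$ is a KKT point.

By (4.2) and Lemma 4.2(1), $E_k\to0$ along any subsequence on which $\Gamma_k$ is bounded. This proves (a).

Statement (b) follows from (4.3) and Lemma 4.2(2).

For (c), it suffices to show that $\liminf E_k=0$. Suppose not. For an Osgood margin, (4.1) gives $\sum1/\Gamma_k<\infty$. For every margin, (4.1) and $\Omega(1/K)=O(\log K)$ give $\sum_{k=k'}^K1/\Gamma_k=o(\log K)$, which is incompatible with $\Gamma_k=O(k)$. □

Because $\Gamma_k$ involves the matrices only along the steps, the theorem also covers BFGS matrices without any eigenvalue bounds.

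**Corollary 4.7** *Suppose that Assumption 4.1 and case (ii) hold. For $k\ge k'$, let $s_k=s_k^p$ and $H_k=B_k$, and let $B_{k+1}$ be the BFGS update of $B_k$ for a pair $(s_k,u_k)$ with*

$$u_k^Ts_k\ge m_0\|s_k\|^2\qquad\text{and}\qquad \|u_k\|^2\le M_0\,u_k^Ts_k,$$

*where $m_0,M_0>0$ are fixed. Then some limit point is stationary.*

**Proof.** Byrd and Nocedal [5, Theorem 2.1] show that, under these two inequalities, there are $\beta_1,\beta_2>0$ such that $s_k^TB_ks_k\ge\beta_1\|s_k\|^2$ and $\|B_ks_k\|\le\beta_2\|s_k\|$ for infinitely many $k$. At these iterations $a_k\ge\beta_1$, $b_k\le\beta_2^2/\beta_1$ and $\mu_k=1$. Apply Theorem 4.1(ii)(a). □

### 4.2 Convergence analysis under unbounded weighting parameter

Here we need no condition on $B_k\succ0$ or $H_k$, since (2.4) involves neither matrix.

**Theorem 4.8** *Suppose that Assumption 4.1 holds and $\sigma_k\to\infty$. Let $x_*$ be a limit point of the σ-iterates. Then $x_*$ is an infeasible stationary point, or a feasible approximate KKT point at which the local error bound fails.*

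**Proof.** All limits below are along a subsequence of σ-iterates converging to $x_*$. By (2.5), $E_k\to0$. Taking $s=s_k^s$ in (2.4) gives

$$\sigma_k\chi_k\le E_k+\|g_k\|\|s_k^s\|+\tfrac12\|s_k^s\|^2 .$$

The right-hand side is bounded, so $\chi_k\to0$. If $v(x_*)>0$, then (2.1) completes the proof.

Now let $x_*$ be feasible. Since $E_k\to0$, we have $g_k-J_k^Ty_k\to0$ and $y_k^T[c_k]^+\to0$. Thus $[y_k]_i\to0$ whenever $c_i(x_*)>0$, and so $\min[c_k,y_k]\to0$. Hence $x_*$ is an approximate KKT point.

Suppose that the error bound holds at $x_*$. By (2.5), $v_k\ge\chi_k>0$. Let $x_k+d_k$ be a nearest feasible point to $x_k$, so that $\|d_k\|=O(v_k)$ and $v_k\to0$. Continuity of $J$ gives

$$\ell^v(d_k;x_k)\le\|c(x_k+d_k)-c_k-J_kd_k\|_1=o(v_k).$$

Taking $s=d_k$ in (2.4) and using $\sigma_k\to\infty$, we find

$$E_k\ge\sigma_k\big(v_k-o(v_k)\big)-O(v_k)=(1-o(1))\,\sigma_kv_k .$$

For large $k$ this exceeds $\eta_\sigma\sigma_k\chi_k$, contradicting (2.5). □

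## 5 Sharpness

Our examples use the convex problem

$$\underset{x\in\mathbb R^3}{\text{minimize}}\ [x]_2\quad\text{subject to}\quad [x]_3-[x]_1^2\ge0. \tag{5.1}$$

Its constraint gradient never vanishes, and it has no stationary points. Adding the constraint $[x]_2\ge-1$ makes it solvable without changing the run constructed in Theorem 5.1.

The series condition in Theorem 4.1(ii)(c) cannot be weakened for any margin. Take $M_k\ge1$ with $\sum1/M_k<\infty$, and set $x_0=0$, $B_k=H_k=M_kI$ and $s_k^a=s_k=s_k^p$. Then $\Gamma_k=M_k$, the steps are $(0,-1/M_k,0)$, and the iterates converge to a nonstationary point. This is the same obstruction as in unconstrained optimization.

The next obstruction is specific to filters.

**Theorem 5.1** *Let $\omega$ be any margin that is not Osgood, and let $\sigma_0\ge9/(1-\eta_\sigma)$. There is an infinite run of Algorithm 1 on (5.1) with bounded iterates, $\sigma_k\equiv\sigma_0$, $H_k=B_k\succeq I$, and*

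$$\sum_k\frac1{\max_{j\le k}\|B_j\|}=\infty .$$

*In particular, $\sum1/\Gamma_k=\infty$, yet no limit point is stationary. If $\omega(v)=v$, the run also satisfies $\|B_k\|=O(k\log k)$.*

**Proof.** The run repeats a cycle that leaves the feasible set and returns to it with a larger objective value. We schedule cycles of many sizes so that the filter blocks none of them. Throughout, $s_k^a=s_k=s_k^p$.

*The schedule.* Fix an integer $q\ge\max\{2,1/\beta\}$. Choose $l_0\ge1$ so large that $\omega(h_l)=q^{-l}$ has a solution $h_l\le1/16$ for each $l\ge l_0$. Concavity gives $h_{l+1}\le h_l/q$. Moreover,

$$\int_{h_{l+1}}^{h_l}\frac{dv}{\omega(v)}\le q^{l+1}h_l,$$

so $\sum q^lh_l=\infty$. Put $S_l:=l_0+\sum_{i=l_0+1}^lq^ih_i$. Then $S_l\to\infty$ and $S_l=O(l)$. By the Abel–Dini theorem on divergent series, $\sum_lq^lh_l/S_l=\infty$.

Let $\mathcal T$ be the set of numbers $Nq^{-l}\le1/S_l$ for which $l\ge l_0$ and $N$ is a positive integer not divisible by $q$. The exponent $l$ is unique, and we call it the *level* of the number. Only finitely many elements of $\mathcal T$ exceed any positive bound, so we may list them as $t_1>t_2>\cdots\to0$.

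Let $l_i$ be the level of $t_i$, and put $\hat h_i:=h_{l_i}$. For large $l$, at least $q^l/(4S_l)$ elements have level $l$. Hence

$$\sum_i\hat h_i=\infty. \tag{5.2}$$

Let $L_i\ge l_i$ be the largest $l$ with $t_i\le1/S_l$. Then $\lambda_i:=h_{L_i}$ is nonincreasing, and $\lambda_i\le\hat h_i$.

*Prescribing a step.* Suppose that $c_k+J_ks=0$ and $y\in[0,\sigma_0]$. Put $r:=J_k^Ty-g_k$. If $s^Tr>\|s\|^2$, the matrix

$$B_k:=I+\frac{(r-s)(r-s)^T}{s^Tr-\|s\|^2} \tag{5.3}$$

satisfies $B_k\succeq I$ and $B_ks=r$. By (2.2), we then have $s_k^p=s$ and $y_k=y$.

*Cycle $i$.* The run begins at $(0,t_1,0)$. Cycle $i$ starts at a point $(p,t_i,p^2)$ with $|p|\le1/2$. Write $h:=\hat h_i$, and choose $d=\pm\sqrt h$ with $pd\le0$, so that $|p+d|\le1/2$. The cycle has three parts.

1. Take $s=(d,-4h,2pd)$ and $y=0$. Then $c_k+J_ks=0$, $s^Tr=4h$ and $\|s\|^2\le3h$, so we may use (5.3). The new point has $(v,f)=(h,\ t_i-4h)$.
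2. Take $s=(0,5h,h)$ and $y=9$. Again $c_k+J_ks=0$, $s^Tr=4h$ and $\|s\|^2\le3h$, and we use (5.3). The new point is the feasible point $(p+d,\ t_i+h,\ (p+d)^2)$.
3. Lower the second coordinate to $t_{i+1}$ by $N_i:=\lfloor(t_i+h-t_{i+1})/\lambda_i\rfloor$ equal steps. Their common length $\lambda$ lies in $[\lambda_i,2\lambda_i]$, and each is produced by $B_k=I/\lambda\succeq I$ with $y_k=0$. Note that $N_i\ge\hat h_i/(2\lambda_i)$.

The iterates are bounded. There is also a constant $C$ such that $\|B_k\|\le C/\lambda_i$ throughout cycles $1,\dots,i$.

*Acceptance.* The test (2.5) never holds. At feasible points, $\chi_k=0$. In part 2,

$$E_k\ge(\sigma_0-9)h\ge\eta_\sigma\sigma_0h\ge\eta_\sigma\sigma_0\chi_k .$$

Feasible points are acceptable to every corner, and $f$ is linear. So the full steps in part 3 are o-pairs.

The full step in part 2 is a v-pair, since $\Delta_k^f(s_k)=-5h$, $\Delta_k^v(s_k)=h$ and $5h\le\kappa_f\sigma_0h$. It adds a corner with

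$$\bar v\ge\beta\hat h_i\qquad\text{and}\qquad\bar f\ge t_i-4\hat h_i-\omega(\hat h_i).$$

The full step in part 1 of a later cycle $i'$ is an o-pair provided that its endpoint is acceptable to each such corner. There are two cases.

- If $l_{i'}>l_i$, then $\hat h_{i'}\le\hat h_i/q\le\bar v$.
- If $l_{i'}\le l_i$, then $t_{i'}<t_i$ are both multiples of $q^{-l_i}=\omega(\hat h_i)$, and $\hat h_{i'}\ge\hat h_i$. Hence $t_{i'}-4\hat h_{i'}\le t_i-\omega(\hat h_i)-4\hat h_i\le\bar f$.

Thus every prescribed step is accepted in filter mode with $\alpha_k=1$.

*Growth.* By (5.2),

$$\sum_k\frac1{\max_{j\le k}\|B_j\|}\ \ge\ \sum_i\frac{N_i\lambda_i}{C}\ \ge\ \frac1{2C}\sum_i\hat h_i=\infty .$$

Since $H_k=B_k\succeq I$, we have $\Gamma_k\le\|B_k\|$, and so $\sum1/\Gamma_k=\infty$.

Finally, let $\omega(v)=v$, so that $h_l=q^{-l}$ and $S_l=l$. The cycles with $L_i=L$ are those with $t_i\in(1/(L+1),1/L]$. For large $L$ and each $l\in[L/2,L]$, at least $q^l/(4L(L+1))$ of them have level $l$. Their values $\hat h_i$ therefore sum to at least $1/(8(L+1))$, and together they contain at least $q^L/(16(L+1))$ iterations.

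Each iteration $k$ in a cycle with $L_i=L+1$ thus has $k\ge q^L/(16(L+1))$ and $\|B_k\|\le Cq^{L+1}$. Hence $\|B_k\|=O(k\log k)$. □

This failure is not caused by our modifications. For $\omega(v)=v$ and $h_{l_0}\le\delta_{\min}$, the same iterates form a run of [14, Algorithm 1]. Every step satisfies the linearized constraint, and the accelerator correction vanishes because $H_k=B_k$. Neither parameter update of [14] is triggered, and its corners obey the two lower bounds used above.

## 6 Conclusions

We modified the filter method of [14] and analyzed it without uniform bounds on its Hessian approximations. With bounded iterates, a bounded weighting parameter and locally Lipschitz derivatives, the condition $\sum1/\Gamma_k=\infty$ guarantees a stationary limit point precisely for Osgood margins. Under the same hypotheses, the usual margin tolerates growth $O(k)$, but not $O(k\log k)$. For bounded $\Gamma_k$ and a bounded weighting parameter, all limit points are stationary, and continuous differentiability suffices. When the parameter diverges, the local error bound takes the place of the MFCQ.

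Three limitations remain. The iterates are assumed to be bounded. When the weighting parameter diverges, our conclusion concerns only the iterates at which it increases. For the usual margin, we have not located the exact threshold between $k$ and $k\log k$.
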